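# WHEN THE STOCHASTIC GRADIENT ALGORITHM IDENTIFIES A SYSTEM WITH POSITIVE REAL CORRELATED NOISE: AN EXACT CRITERION FOR ALMOST EVERY INITIAL STATE

Claude

*Autonomous unpublished manuscript*

We deal with the stochastic system

$$A(z)y_{n+1}=B(z)u_n+C(z)w_{n+1},\tag{1}$$

where $y_n\in\mathbb R^m$, $z$ is the backward shift, and

$$A(z)=I+A_1z+\cdots+A_pz^p,\quad B(z)=B_1+\cdots+B_qz^{q-1},\quad C(z)=I+C_1z+\cdots+C_rz^r .$$

The integers $p,q\geqslant0$ and $r\geqslant1$ are known, and the signals before time 1 are given constants. The $d\times m$ matrix $\theta$ defined by $\theta^\tau=[-A_1\cdots-A_p\ B_1\cdots B_q\ C_1\cdots C_r]$ is estimated by the stochastic gradient algorithm

$$e_{n+1}=y_{n+1}-\theta_n^\tau\varphi_n,\qquad \theta_{n+1}=\theta_n+\varphi_ne_{n+1}^\tau/r_n,\qquad r_n=r_{n-1}+\|\varphi_n\|^2,\tag{2}$$

$$\varphi_n^\tau=[y_n^\tau\cdots y_{n-p+1}^\tau\ \ u_n^\tau\cdots u_{n-q+1}^\tau\ \ e_n^\tau\cdots e_{n-r+1}^\tau],\qquad n\geqslant1.\tag{3}$$

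A *run* of the algorithm starts from $\theta_1$, $r_0>0$ and $e_1,\dots,e_{2-r}$. The *standard start* is $\theta_1=\theta_0$, $r_0=1$, $e_1=y_1$ and $e_i=0$ for $i\leqslant0$, with $\theta_0$ arbitrary. It gives the algorithm of Chen and Guo [1] with $\varphi_0=0$. Matrices carry the Frobenius norm.

Two assumptions are in force throughout. First, $w_n$ is adapted to a filtration $\{\mathscr F_n\}$, and for some $\varepsilon\in[0,1)$ and every run considered,

$$E(w_{n+1}|\mathscr F_n)=0,\qquad E(\|w_{n+1}\|^2|\mathscr F_n)=O(r_n^\varepsilon)\quad\text{a.s.}\tag{4}$$

Second, $C(z)-\frac12I$ is strictly positive real:

$$C(e^{i\lambda})+C^\tau(e^{-i\lambda})-I>0\quad\text{for all real }\lambda.\tag{5}$$

Let $\varphi_n^0$ be the vector (3) with $w$ in place of $e$, and put

$$r_n^0=1+\sum_{i=1}^n\|\varphi_i^0\|^2,\qquad \Phi^0(n+1,i)=\Big(I-\frac{\varphi_n^0\varphi_n^{0\tau}}{r_n^0}\Big)\Phi^0(n,i),\qquad\Phi^0(i,i)=I.\tag{6}$$

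The following result is due to Chen and Guo [1–3]. They write $\Phi^0(n,0)$, which equals $\Phi^0(n,1)$ for a system initially at rest.

**Theorem A.** *For the standard start, $\Phi^0(n,0)\to0$ implies $\theta_n\to\theta$ a.s. for every $\theta_0$. When $r=0$ the converse also holds.*

Chen and Guo proved that $\Phi^0(n,0)\to0$ if the condition number of $\sum_{i\leqslant n}\varphi_i^0\varphi_i^{0\tau}$ is $O((\log r_n^0)^\alpha)$ with $\alpha=1/4$, under mild growth conditions on $r_n^0$. They showed in [1] that no $\alpha>1$ will do. The exponent was raised to $1/3$ by Guo [4], and to any $\alpha<1$ by Yao and Zhang [5].

For correlated noise these results do not say when the estimate fails, because the converse in Theorem A is missing. That converse is the first conjecture of [1, Remark 2], and [5] still records it only for $r=0$. When $r=0$, the difference of two runs is $\Phi^0$ times their initial difference. When $r>0$, both the regressor and the gain depend on the initial value, and the resulting nonlinear recursion might forget that value without help from the data.

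The same gap appears in adaptive control, where the algorithm was analysed by Goodwin, Ramadge and Caines [6]. Consistency has been obtained from a rich reference signal [7], and from a probing signal whose variance decays like a small power of $1/\log n$ [8]. For a regulator without probing, Becker, Kumar and Wei [9] showed that the limit is wrong with positive probability. We know of no necessary and sufficient condition.

We give such a condition in both of the following settings.

*Case I (identification).* The input $u_n$ is any $\mathscr F_n$-measurable sequence that is the same for all runs. Feedback is allowed. The state is
$$s_n=(\theta_n,r_{n-1},J_n),\qquad J_n=(e_n,\dots,e_{n-r+1}).$$

*Case II (adaptive tracking).* Here $u_n\in\mathbb R^m$, $q\geqslant1$, $\det B_q\neq0$, and $\det B(z)\ne0$ for $|z|\leqslant1$. The input is computed from

$$\theta_n^\tau\varphi_n=y_{n+1}^*,\tag{7}$$

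where $y^*_{n+1}$ is $\mathscr F_n$-measurable and the same for all runs, and $y_i^*=0$ for $i\leqslant1$. A run is defined as long as the estimate of $B_1$ is nonsingular. By (7), $e_n=y_n-y_n^*$, and we use this relation for the initial residuals too. With $k=\max(p,r)$, the state is
$$s_n=(\theta_n,r_{n-1},J_n),\qquad J_n=(y_n,\dots,y_{n-k+1},u_{n-1},\dots,u_{n-q+1}).$$
In this case $\varphi_n^0$ is formed from $w$ and the signals of the ideal closed loop:

$$y_n^0=y_n^*+w_n,\qquad B(z)u_n^0=A(z)y_{n+1}^0-C(z)w_{n+1}\ \ (n\geqslant1),\qquad u_i^0=0\ \ (i\leqslant0).$$

In both cases $\varphi_n^0$ is $\mathscr F_n$-measurable and does not depend on the run. "Almost every state" refers to Lebesgue measure on all the components of $s_1$, including $r_0$.

**Theorem 1.** *Assume (4) and (5). The following hold in Cases I and II.*

(i) *For every a.s. defined run with $\mathscr F_1$-measurable initial state, there is a.s. a matrix $\Lambda$ such that*
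$$\theta-\theta_n=\Phi^0(n,1)\Lambda+o(1).$$

(ii) *For almost every initial state the run is a.s. defined, and*

$$\{\theta_n\to\theta\}=\{\Phi^0(n,1)\to0\}\quad\text{a.s.}\tag{8}$$

By (i), $\|\theta_n-\theta\|$ converges. So when $\Phi^0(n,1)\not\to0$, almost every run eventually stays a positive distance from $\theta$.

The standard starts form a null set, so they need a separate treatment. The next two theorems show that the conjecture of [1] is true for open-loop inputs and independent noise with densities, but false under (4) and (5) alone.

**Theorem 2.** *In Case I assume (5). Let $w_1,w_2,\dots$ be independent, with densities, zero means and bounded variances, and let $\{u_n\}$ be independent of $\{w_n\}$. Then (8) holds for the standard start with almost every $\theta_0$.*

**Theorem 3.** *There is a scalar system initially at rest, with $p=0$, $q=r=1$, $C_1=0$, a deterministic input and bounded martingale difference noise, with the following properties. From the standard start $\theta_n\to\theta$ a.s. for every $\theta_0$. Yet $r_n^0\to\infty$ and $P(\Phi^0(n,1)\not\to0)=1/2$.*

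Finally, we determine how much probing the adaptive regulator needs.

**Theorem 4.** *Consider Case II under (4) and (5).*

(i) *Suppose that $\liminf n^{-1}\sum_{i\leqslant n}\|w_i\|^2>0$ a.s. Then for almost every initial state, a.s. on $\{\theta_n\to\theta\}$,*
$$\sum_n\|y_{n+1}^*\|^2/n=\infty\qquad\text{and}\qquad\sum_n\|y_{n+1}-w_{n+1}\|^2/n=\infty .$$

(ii) *Let $y_{n+1}^*=\sigma_nv_n$ with constants $1\geqslant\sigma_1\geqslant\sigma_2\geqslant\cdots\geqslant0$. Let $\{w_n\}_{n\geqslant1}$ and $\{v_n\}_{n\geqslant1}$ be mutually independent iid sequences with zero means, nonsingular covariances and finite fourth moments, and let $w_i=0$ for $i\leqslant0$. Suppose that $A(z),B(z),C(z)$ are left coprime. Then for almost every initial state*

$$P(\theta_n\to\theta)=\begin{cases}1,&\text{if }\sum\sigma_n^2/n=\infty,\\[2pt] 0,&\text{if }\sum\sigma_n^2/n<\infty.\end{cases}$$

By (i) and summation by parts, such a regulator cannot be consistent while its accumulated excess cost $\sum_{i\leqslant n}\|y_i-w_i\|^2$ is $O(n/\log^{1+a}n)$ for some $a>0$.

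Lemmas 1 and 2 below build on the energy estimates of [2, 6], and on the observation in [1] that perturbations which are square summable against $1/r_n$ do not affect the algorithm. The main new step is Lemma 4, which compares two nonlinear runs. Its use together with Lemma 3 resembles the proof that gradient descent avoids saddle points [10]. Here, however, the troublesome direction is neutral, random and moving, and it depends on the future data.

We begin with some identities. Set
$$\tilde\theta_n=\theta-\theta_n,\qquad \zeta_n=e_{n+1}-w_{n+1},\qquad \psi_n=\varphi_n-\varphi_n^0 .$$
Then $\zeta_n$ is $\mathscr F_n$-measurable, and (1)–(3) give

$$\tilde\theta_{n+1}=\tilde\theta_n-\varphi_n(\zeta_n+w_{n+1})^\tau/r_n,\qquad C(z)\zeta_n=\tilde\theta_n^\tau\varphi_n.\tag{9}$$

In Case I the nonzero blocks of $\psi_n$ are $\zeta_{n-1},\dots,\zeta_{n-r}$. In Case II we have in addition $y_{n+1}-y_{n+1}^0=\zeta_n$ and $B(z)(u_n-u_n^0)=A(z)\zeta_n$. Hence there is a stable rational filter $G(z)$, the same for all runs, such that

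$$\psi_n=G(z)\zeta_n+\text{an exponentially decaying term due to the initial state}.\tag{10}$$

Let $\rho_n$ be positive and nondecreasing, and let $f_n=0$ for $n<N$. For any filter $F(z)=\sum F_jz^j$, and for some $\kappa>0$ depending only on $C(z)$,

$$\sum_{n=N}^M\frac{\|F(z)f_n\|^2}{\rho_n}\leqslant\Big(\sum_j\|F_j\|\Big)^2\sum_{n=N}^M\frac{\|f_n\|^2}{\rho_n},\tag{11}$$

$$\sum_{n=N}^M\frac{f_n^\tau(C(z)-\frac12I)f_n}{\rho_n}\geqslant\kappa\sum_{n=N}^M\frac{\|f_n\|^2}{\rho_n}.\tag{12}$$

For constant $\rho_n$ these follow from Young's inequality and from (5) with Parseval's identity. Summation by parts gives the general case. Comparison with an integral also gives

$$\sum_{n\geqslant N}\|\varphi_n\|^2r_n^{-1-a}\leqslant(1+1/a)r_N^{-a},\qquad a>0.\tag{13}$$

We fix $\delta=(1-\varepsilon)/4$, so that $2\delta+\varepsilon-1=-2\delta$.

**Lemma 1.** *Let $\rho_n>\|f_n\|^2$, and let $\Psi(n,i)$ be the transition matrix of $I-f_nf_n^\tau/\rho_n$. Suppose that*

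$$X_{n+1}=(I-f_nf_n^\tau/\rho_n)X_n+f_ng_n^\tau/\rho_n+h_n,\qquad\sum\|g_n\|^2/\rho_n<\infty,\quad\sum\|h_n\|<\infty .$$

*Then $X_n=\Psi(n,1)\Lambda+o(1)$ for some $\Lambda$. If $g_n=0$ and $h_n=0$ for all $n$, then $\|X_n\|$ is nonincreasing and $\sum\|X_n^\tau f_n\|^2/\rho_n<\infty$.*

*Proof.* When $h_n=0$, expanding the square gives
$$\|X_{n+1}\|^2\leqslant\|X_n\|^2+(\|g_n\|^2-\|X_n^\tau f_n\|^2)/\rho_n .$$
This proves the last assertion. By superposition it also gives, for $n\geqslant N$,
$$\|X_n-\Psi(n,N)X_N\|\leqslant\epsilon_N:=\Big(\sum_{i\geqslant N}\|g_i\|^2/\rho_i\Big)^{1/2}+\sum_{i\geqslant N}\|h_i\| .$$
Therefore $\Lambda_N=\Psi(N,1)^{-1}X_N$ is a Cauchy sequence for the seminorm $[\Lambda]=\lim_n\|\Psi(n,1)\Lambda\|$. The space is finite-dimensional, so $[\Lambda_N-\Lambda]\to0$ for some $\Lambda$. Finally,
$$\limsup_n\|X_n-\Psi(n,1)\Lambda\|\leqslant\epsilon_N+[\Lambda_N-\Lambda]\to0.\qquad\square$$

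**Lemma 2.** *For a run as in Theorem 1 (i), a.s. $\tilde\theta_n$ is bounded, $\sum(\|\zeta_n\|^2+\|\psi_n\|^2)/r_n<\infty$, and $r_n/r_n^0$ is bounded away from $0$ and $\infty$.*

*Proof.* Replace $\zeta_i$ by $0$ for $i<1-r$, and put
$$S_n=\sum_{i\leqslant n}\zeta_i^\tau\big(C(z)-(\tfrac12+\kappa)I\big)\zeta_i,\qquad V_n=\|\tilde\theta_n\|^2+2S_{n-1}/r_{n-1}.$$
By (12), $S_n\geqslant0$. Since $\|\varphi_n\|^2\leqslant r_n$, (9) yields
$$E(V_{n+1}|\mathscr F_n)\leqslant V_n-2\kappa\|\zeta_n\|^2/r_n+\|\varphi_n\|^2r_n^{-2}E(\|w_{n+1}\|^2|\mathscr F_n).$$
The last term is summable by (4) and (13). By the Robbins–Siegmund theorem [11], $V_n$ converges and $\sum\|\zeta_n\|^2/r_n<\infty$. Then (10) and (11) give $\sum\|\psi_n\|^2/r_n<\infty$.

If $r_n\to\infty$, Kronecker's lemma gives $\sum_{i\leqslant n}\|\psi_i\|^2=o(r_n)$, so $r_n^0/r_n\to1$. If $r_n$ is bounded, then $\sum\|\psi_n\|^2<\infty$, and $r_n^0$ is bounded too. $\square$

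*Proof of Theorem 1* (i). By (4) and (13), the martingale series $\sum r_i^{\delta-1}\varphi_iw_{i+1}^\tau$ converges a.s. Summation by parts gives
$$T_n:=\sum_{i\geqslant n}\varphi_iw_{i+1}^\tau/r_i=o(r_n^{-\delta}).$$
The sequence $X_n=\tilde\theta_n-T_n$ is bounded and satisfies $X_{n+1}=X_n-\varphi_n\zeta_n^\tau/r_n$. This is the recursion of Lemma 1 with $f_n=\varphi_n^0$, $\rho_n=r_n^0$ and
$$g_n=X_n^\tau\varphi_n^0-(r_n^0/r_n)\zeta_n,\qquad h_n=-\psi_n\zeta_n^\tau/r_n .$$
We have $X_n^\tau\varphi_n^0=C(z)\zeta_n-T_n^\tau\varphi_n-X_n^\tau\psi_n$. So the summability conditions of Lemma 1 follow from Lemma 2, (11) and (13). $\square$

**Lemma 3.** *For each sample point, the map $s_n\mapsto s_{n+1}$ is defined off a null set, and the inverse image of every null set is null.*

*Proof.* The map is rational, so it suffices to show that its Jacobian determinant is not identically zero. Let $r_{n-1}\to\infty$ with $\theta_n$ and $J_n$ fixed. The derivative of $\theta_{n+1}$ tends to the identity in $\theta_n$ and to zero in the other variables. Moreover $\partial r_n/\partial r_{n-1}=1$, and $J_{n+1}$ does not depend on $r_{n-1}$. Hence the determinant tends to $\det(\partial J_{n+1}/\partial J_n)$.

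Up to sign, this is the determinant of the derivative of the new entries of $J_{n+1}$ with respect to the discarded entries of $J_n$. Denote the blocks of $\theta_n$ by hats. In Case I the determinant is $\pm\det\hat C_r$.

In Case II take $\hat B_1=I$, and let $\hat D=\hat C_k-\hat A_k$, where coefficients beyond the orders are zero. If $q=1$, the derivative of $y_{n+1}$ in $y_{n-k+1}$ is $-A_k-B_1\hat D$, which is nonsingular for a suitable $\hat D$. If $q\geqslant2$, take $\hat D=I$ and $\hat B_q=0$. The derivative of $(u_n,y_{n+1})$ in $(y_{n-k+1},u_{n-q+1})$ is then block triangular, with diagonal blocks $-I$ and $B_q$. $\square$

We now consider runs started from a given state at time $N$. For $L\geqslant1$ and $0<\beta\leqslant1$, call such a run *good at time* $n\geqslant N$ if it is defined at that time and

$$L^{-1}\leqslant r_n/r_n^0\leqslant L,\qquad E(\|w_{n+1}\|^2|\mathscr F_n)\leqslant L(r_n^0)^\varepsilon,\tag{14}$$

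$$\|\tilde\theta_n\|\leqslant\beta,\qquad\sum_{i=N}^n(\|\zeta_i\|^2+\|\psi_i\|^2)/r_i^0\leqslant\beta^2.\tag{15}$$

This event belongs to $\mathscr F_n$. The next lemma says that two consistent runs cannot differ mainly along a direction that $\Phi^0$ fails to contract.

**Lemma 4.** *For each $L$ there are $K_0,\beta_0>0$, and for each $\beta\leqslant\beta_0$ there is a number $R$, with the following property. Start two runs at any time $N$ from deterministic states that differ only in the estimate, by a matrix $\Delta_N$. Outside an event whose conditional probability given $\mathscr F_N$ is at most $\beta$, the conditions*

(a) *both runs are good at all times $n\geqslant N$ and converge to $\theta$,*

(b) *$\|x_N\|=1$, $x_n=\Phi^0(n,N)x_N$, and $\sum_{n\geqslant N}(x_n^\tau\varphi_n^0)^2/r_n^0\leqslant\beta^2$,*

(c) *$r_N^0\geqslant R$ or $\sum_{n\geqslant N}\|w_{n+1}\|^2\leqslant\beta^2$,*

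*together imply $\|x_N^\tau\Delta_N\|\leqslant K_0\beta\|\Delta_N\|$.*

*Proof.* Primes refer to the second run. The letter $K$ denotes constants depending only on $L$, $\varepsilon$ and the system. Let $\nu\leqslant\infty$ be the first time $n\geqslant N$ at which one of the runs is not good, and write
$$|f|_*^2=\sum_{N\leqslant n<\nu}\|f_n\|^2/r_n^0 .$$
Put
$$\Delta_n=\tilde\theta_n-\tilde\theta_n',\qquad\eta_n=\zeta_n-\zeta_n',\qquad\chi_n=\varphi_n-\varphi_n',\qquad H=|\eta|_*\leqslant2\beta .$$
The two runs have the same $J_N$. Hence $\chi_n=G(z)\eta_n$, with $\eta_n=0$ for $n<N$, and (11) gives $|\chi|_*\leqslant KH$.

They also have the same $r_{N-1}$, so $|\sqrt{r_n}-\sqrt{r_n'}|^2\leqslant\sum_{i=N}^n\|\chi_i\|^2$. Therefore $\lambda_n=1-r_n/r_n'$ satisfies $|\lambda_n|\leqslant KH$ for $N\leqslant n<\nu$. The difference of the gains is
$$b_n=\varphi_n/r_n-\varphi_n'/r_n'=\chi_n/r_n'+\lambda_n\varphi_n/r_n ,$$
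and by (13),

$$\sum_{N\leqslant n<\nu}(r_n^0)^{2\delta+\varepsilon}\|b_n\|^2\leqslant K(r_N^0)^{-2\delta}H^2.\tag{16}$$

We first estimate the noise. By (14) and (16), the martingale with increments $(r_n^0)^\delta b_nw_{n+1}^\tau1_{\{n<\nu\}}$ is bounded in $L^2$. So we may define
$$T_n=\sum_{n\leqslant i<\nu}b_iw_{i+1}^\tau,\qquad\mu=\sup_{n\geqslant N}(r_n^0)^\delta\|T_n\| .$$
Summation by parts bounds $\mu$ by twice the supremum of that martingale. Doob's inequality then gives

$$E(\mu^2|\mathscr F_N)\leqslant K(r_N^0)^{-2\delta}E(H^2|\mathscr F_N)<\infty.\tag{17}$$

Next comes a pathwise energy estimate. Put
$$D_n=\Delta_n-T_n,\qquad \xi_n=\eta_n+\lambda_n\zeta_n',\qquad h_n=\chi_n\zeta_n'^\tau/r_n',$$
with $\xi_n=0$ for $n<N$. Subtracting the two versions of (9) gives, for $N\leqslant n<\nu$,

$$D_{n+1}=D_n-\varphi_n\xi_n^\tau/r_n-h_n,\qquad D_n^\tau\varphi_n=C(z)\xi_n+f_n,\tag{18}$$

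where $f_n=C(z)(\eta_n-\xi_n)-\tilde\theta_n'^\tau\chi_n-T_n^\tau\varphi_n$. By (11), (13) and (15),

$$|\xi-\eta|_*+\sum_{N\leqslant n<\nu}\|h_n\|\leqslant K\beta H,\qquad|f|_*\leqslant K(\beta H+\mu).\tag{19}$$

Let $D$ be the supremum of $\|D_n\|$ over the integers $N\leqslant n\leqslant\nu$. It is a.s. finite. By (18),
$$\|D_{n+1}\|^2\leqslant\|D_n\|^2-\frac2{r_n}\xi_n^\tau\big(C(z)-\tfrac12I\big)\xi_n-\frac2{r_n}\xi_n^\tau f_n+2D\|h_n\| .$$
Summing and using (12) and (19), we obtain
$$D^2+|\xi|_*^2\leqslant K\big[\|D_N\|^2+(D+|\xi|_*)(\beta H+\mu)\big].$$
Hence $D+|\xi|_*\leqslant K(\|\Delta_N\|+\beta H+\mu)$. Also $H\leqslant|\xi|_*+K\beta H$. If $\beta_0$ is small enough, it follows that

$$D+|\xi|_*+H\leqslant K(\|\Delta_N\|+\mu).\tag{20}$$

Insert (20) into (17). For $R$ large enough, $E(\mu^2|\mathscr F_N)\leqslant\beta^3\|\Delta_N\|^2$ on $\{r_N^0\geqslant R\}$. Thus the event $\{r_N^0\geqslant R,\ \mu>\beta\|\Delta_N\|\}$ has conditional probability at most $\beta$. This is the exceptional event of the lemma.

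Under the second alternative in (c), the Schwarz inequality and (16) give $\mu\leqslant K\beta H$, and (20) applies again. After decreasing $\beta_0$ if necessary, we conclude that outside the exceptional event (c) implies

$$\mu\leqslant K\beta\|\Delta_N\|.\tag{21}$$

Finally, assume (a) and (b), so that $\nu=\infty$ and $D_n\to0$. Put $\alpha_n=x_n^\tau\varphi_n^0$. By (18),
$$x_{n+1}^\tau D_{n+1}-x_n^\tau D_n=-\frac{(x_{n+1}^\tau\varphi_n)\,\xi_n^\tau}{r_n}-x_{n+1}^\tau h_n-\frac{\alpha_n\varphi_n^{0\tau}D_n}{r_n^0}.$$
Here $|x_{n+1}^\tau\varphi_n|\leqslant|\alpha_n|+\|\psi_n\|$ and $D_n^\tau\varphi_n^0=C(z)\xi_n+f_n-D_n^\tau\psi_n$. Sum over $n\geqslant N$, and use the Schwarz inequality with (b), (15), (19) and (20). This gives
$$\|x_N^\tau D_N\|\leqslant K\beta(\|\Delta_N\|+\mu).$$
Since $\|\Delta_N-D_N\|\leqslant\mu$, the lemma follows from (21). $\square$

*Proof of Theorem 1* (ii). By Lemma 3 and Fubini's theorem, the run from almost every initial state is a.s. defined. One inclusion in (8) follows from part (i).

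Suppose the other inclusion fails. Then the set of pairs $(\omega,s_1)$ with $\theta_n\to\theta$ and $\Phi^0(n,1)\not\to0$ has positive product measure. By (4) and Lemma 2, there is an $L$ such that (14) holds for all $n$ on a subset $Z$ of positive measure. Take $K_0$ and $\beta_0$ from Lemma 4, choose $\beta\leqslant\beta_0$ with
$$(2d+1)\beta<1,\qquad K_0\beta\sqrt d<1,$$
and take the corresponding $R$.

Let $\mathscr G_N$ be the set of pairs $(\omega,s)$ for which

- the run started at time $N$ from $s$ is good at all $n\geqslant N$ and converges to $\theta$;
- (b) holds for some $x_N$;
- (c) holds.

This set is measurable, because the second condition is a bound on the least eigenvalue of a measurable matrix.

At almost every point of $Z$ we have $(\omega,s_N)\in\mathscr G_N$ for all large $N$. The first condition follows from Lemma 2. For the second, take a solution $x_n=\Phi^0(n,1)x_1$ whose norm has a positive limit, normalize it at time $N$, and use the last assertion of Lemma 1. The third holds because $r_n^0\geqslant\sum_{i=1}^n\|w_i\|^2$. Hence for some $N_0$ the set
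$$Z'=\{(\omega,s_1):(\omega,s_N)\in\mathscr G_N\text{ for all }N\geqslant N_0\}$$
has positive measure.

By the monotone class theorem there is an $\mathscr F_N\otimes$Borel measurable function $\pi_N(\omega,s)$ such that
$$\pi_N(\cdot,S)=P\big((\cdot,S)\in\mathscr G_N\,|\,\mathscr F_N\big)$$
for every $\mathscr F_N$-measurable state $S$. For fixed $s_1$ and $N\geqslant N_0$, the variable $\pi_N(\cdot,s_N)$ dominates the conditional probability of the section of $Z'$ at $s_1$. By Lévy's zero-one law, it tends to 1 a.s. on that section.

So for some $N$ we have $\pi_N(\omega,s_N)>1-\beta$ on a set of pairs $(\omega,s_1)$ of positive measure. By Lemma 3, the set
$$W=\{(\omega,s):\pi_N(\omega,s)>1-\beta\}$$
then has positive measure as well.

For $1\leqslant j\leqslant d$, let $s^{(j)}$ be obtained from $s$ by adding $a$ to the $(j,1)$ entry of the estimate, and let $s^{(0)}=s$. Translations are continuous in $L^1$. So for small $a>0$, the set of $(\omega,s)$ with $(\omega,s^{(j)})\in W$ for all $0\leqslant j\leqslant d$ has positive measure. By Fubini's theorem there are a deterministic $s$ and an event $\Gamma\in\mathscr F_N$, with $P(\Gamma)>0$, on which all these inclusions hold.

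Apply Lemma 4 to the $d$ pairs $(s^{(0)},s^{(j)})$. Given $\Gamma$, with probability at least $1-(2d+1)\beta>0$ all the points $(\omega,s^{(j)})$ lie in $\mathscr G_N$ and none of the $d$ exceptional events occurs. For such an $\omega$, every coordinate of a unit vector $x_N$ satisfying (b) has modulus at most $K_0\beta<d^{-1/2}$. This is impossible. $\square$

*Proof of Theorem 2.* By conditioning we may take the input to be deterministic. Let $\theta_0$ be random, independent of the noise, with an everywhere positive density. Put
$$t=(m+1)(p+r)+1,\qquad Y_n=(y_n,\dots,y_{n-p+1},w_n,\dots,w_{n-r+1}).$$
We claim that $s_t$ has a conditional density given $Y_t$.

The claim implies the theorem. Given $Y_t$, the state $s_t$ is independent of $w_{t+1},w_{t+2},\dots$, and these together with $Y_t$ determine the later data. Apply Theorem 1 (ii) with time origin $t$. It shows that a.s. $\theta_n\to\theta$ implies $\Psi(n,t)\to0$, where $\Psi$ is formed from $\varphi_n^0$ and $\rho_n=1+\sum_{i=t}^n\|\varphi_i^0\|^2$.

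For $n\geqslant t$, each $x_n=\Phi^0(n,1)x_1$ satisfies the recursion of Lemma 1 for $\Psi$, with
$$g_n=(1-\rho_n/r_n^0)\,x_n^\tau\varphi_n^0,\qquad h_n=0 .$$
Since $r_n^0/\rho_n$ is bounded, $\sum\|g_n\|^2/\rho_n<\infty$. Thus $\Psi(n,t)\to0$ implies $\Phi^0(n,1)\to0$. Fubini's theorem and Theorem 1 (i) now give (8).

We prove the claim. The changes of variables from $(\theta_0,w_1,\dots,w_t)$ to $(\theta_0,y_1,\dots,y_t)$, and from these to $(\theta_0,e_1,\dots,e_t)$, are analytic and triangular with unit Jacobian. So the last vector has a density. Also $Y_t=\Pi y+\text{const}$, where $y=(y_1,\dots,y_t)$ and $\Pi$ is linear. Regard $Y_t$ as a point of its affine range. It suffices to find one point at which the analytic map
$$(\theta_0,e_1,\dots,e_t)\mapsto(s_t,Y_t)$$
is a submersion, for it is then a submersion almost everywhere.

Take as base point $e_1=\cdots=e_t=0$, with all blocks of $\theta_0$ zero except $\hat C_r=\gamma I$. There $y_1=\cdots=y_t=0$, and $\varphi_n$ and $r_n$ do not depend on $\gamma$. The first variations, denoted by dots, satisfy $\dot y_1=\dot e_1$ and
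$$\dot\theta_{n+1}=\dot\theta_n+\varphi_n\dot e_{n+1}^\tau/r_n,\qquad\dot y_{n+1}=\dot e_{n+1}+\gamma\dot e_{n+1-r}+\dot\theta_n^\tau\varphi_n .$$
The differential of $(\theta_t,J_t)$ is therefore onto, and its kernel is parametrized by $v=(\dot e_1,\dots,\dot e_{t-r})$. On this kernel
$$\dot y=(\gamma S+M)v,$$
where $Sv=(0,\dots,0,v)$ and $M$ does not depend on $\gamma$.

The vector $Y_n$ obeys a time-invariant linear recursion of dimension $m(p+r)\leqslant t-r$, driven by $y_n$ and the known input. By the Cayley–Hamilton theorem, $\Pi S$ and $\Pi$ have the same range. For large $\gamma$, so has $\Pi(\gamma S+M)$. Thus $(\theta_t,J_t,Y_t)$ is a submersion at the base point. Its fibre through that point has dimension at least $m(t-r)-m(p+r)>0$.

It remains to account for $r_{t-1}$. This is a constant plus a combination of the $\|y_n\|^2$ and $\|e_n\|^2$, $1\leqslant n<t$, with nonnegative coefficients, and those of the $\|e_n\|^2$ are positive. On the fibre $e_t=0$, and the only point of the fibre with all $e_n=0$ is the base point. So $r_{t-1}$ has a strict minimum there on the fibre. Its differential along the fibre is therefore nonzero at some nearby point, and at that point $(s_t,Y_t)$ is a submersion. $\square$

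*Proof of Theorem 3.* Consider $y_{n+1}=bu_n+w_{n+1}+cw_n$ with $c=0$. Let $u_n=1$ for even $n\geqslant4$, and $u_n=0$ otherwise. Take independent fair signs $\epsilon_1,\epsilon_3,\epsilon_5,\dots$, and let $\Gamma=\{\epsilon_1=\epsilon_3\}$. Set $w_n=0$ for even $n$ and $w_n=\epsilon_n$ for odd $n$, except that $w_n=\epsilon_n/\log n$ on $\Gamma$ for odd $n\geqslant5$. Then (4) and (5) hold, and $y_n=0$ for even $n$.

The matrix $\Phi^0(n,1)$ is diagonal, and $r_n^0$ has exact order $n$. The first diagonal entry tends to zero. The second is $\prod_{i<n}(1-w_i^2/r_i^0)$, which tends to zero off $\Gamma$ and has a positive limit on $\Gamma$. By Theorem 1 (i), the estimate of $b$ is a.s. consistent, and the estimate $c_n$ of $c$ is consistent a.s. off $\Gamma$.

On $\Gamma$, for any initial value $c_0$, the recursion (2) gives
$$e_1=\epsilon_1,\quad r_1=2,\quad e_2=-c_0\epsilon_1,\quad c_2=c_0/2,\quad r_2=2+c_0^2,\quad e_3=\epsilon_1(1+c_0^2/2).$$
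Hence
$$c_3=\frac{c_0}2-\frac{c_0(1+c_0^2/2)}{2+c_0^2}=0 .$$
By induction, $e_n=0$ for all even $n\geqslant4$ and $c_n=0$ for all $n\geqslant3$, because the update of $c_n$ is proportional to $e_ne_{n+1}$. Thus $\theta_n\to\theta$ a.s. on $\Gamma$ as well. $\square$

*Proof of Theorem 4.* (i) In the ideal loop $\theta^\tau\varphi_n^0=y_{n+1}^*$. Suppose that $\sum\|y_{n+1}^*\|^2/r_n^0<\infty$. Then the constant sequence $X_n=\theta\neq0$ satisfies the recursion of Lemma 1 for $\Phi^0$, with $g_n=y_{n+1}^*$ and $h_n=0$. Hence $\Phi^0(n,1)\not\to0$.

By Theorem 1 (ii), consistency therefore forces $\sum\|y_{n+1}^*\|^2/r_n^0=\infty$. Since $y_{n+1}-w_{n+1}=y_{n+1}^*+\zeta_n$, Lemma 2 gives $\sum\|y_{n+1}-w_{n+1}\|^2/r_n^0=\infty$ too. Both assertions follow because $\liminf r_n^0/n>0$.

(ii) If $\sum\sigma_n^2/n<\infty$, then $\sum\|y_{n+1}^*\|^2/n<\infty$ a.s., and part (i) applies. Suppose now that $\sum\sigma_n^2/n=\infty$. By Theorem 1 it is enough to prove $\Phi^0(n,1)\to0$ a.s. We use the filtration generated by $(w_n,v_n)$. We have
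$$\varphi_n^0=\sum_{j=0}^{n-1}(P_jw_{n-j}+Q_j\sigma_{n-j}v_{n-j})$$
with exponentially decaying $P_j$ and $Q_j$. In particular, a.s. $r_n^0$ has exact order $n$ and $\|\varphi_n^0\|^2=o(n)$.

No vector $x\neq0$ annihilates all the $P_j$ and $Q_j$. To see this, use the blocks of $x^\tau$ to write
$$x^\tau\varphi_n^0=-\tilde A(z)y_{n+1}^0+\tilde B(z)u_n^0+\tilde C(z)w_{n+1},$$
where $\tilde A(0)=0$ and $\deg\tilde B<q$. With $g=\tilde BB^{-1}$, this equals $(gA-\tilde A)y_{n+1}^0+(\tilde C-gC)w_{n+1}$. If $x$ annihilates all the coefficients, then
$$g\,[A,B,C]=[\tilde A,\tilde B,\tilde C].$$
By left coprimeness $g$ is a polynomial, and $g(0)=\tilde A(0)=0$. If $g\ne0$, then $\deg gB\geqslant q$ because $\det B_q\neq0$, which is a contradiction. So $g=0$ and $x=0$.

Consequently there are an integer $\ell$ and a constant $c>0$ such that, for $n>\ell$, the conditional covariance of $\varphi_n^0$ given $\mathscr F_{n-\ell}$ is at least $2c\sigma_n^2I$.

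Fix $x_1$, and put $x_n=\Phi^0(n,1)x_1$ and $\alpha_n=x_n^\tau\varphi_n^0$. By Lemma 1, $\sum\alpha_n^2/n<\infty$ a.s. Moreover
$$x_{n-\ell}^\tau\varphi_n^0=\alpha_n+\sum_{i=n-\ell}^{n-1}\alpha_i\,\varphi_i^{0\tau}\varphi_n^0/r_i^0,$$
and the coefficients $\varphi_i^{0\tau}\varphi_n^0/r_i^0$ tend to zero. Therefore

$$\sum_n(x_{n-\ell}^\tau\varphi_n^0)^2/n<\infty\quad\text{a.s.}\tag{22}$$

Given $\mathscr F_{n-\ell}$, the variable $x_{n-\ell}^\tau\varphi_n^0$ is an affine function of $\ell$ independent copies of $(w_1,v_1)$. Its conditional fourth moment is thus at most a fixed multiple of the square of its conditional second moment. Let $I_n$ be the indicator of
$$\{(x_{n-\ell}^\tau\varphi_n^0)^2\geqslant c\sigma_n^2\|x_{n-\ell}\|^2\}.$$
By the Paley–Zygmund inequality, $E(I_n|\mathscr F_{n-\ell})$ is bounded below by a positive constant.

The series $\sum\sigma_n^2\big(I_n-E(I_n|\mathscr F_{n-\ell})\big)/n$ converges a.s., since it is a sum of $\ell$ martingales bounded in $L^2$. So $\sum\sigma_n^2I_n/n=\infty$ a.s. As $\|x_n\|$ is nonincreasing, (22) forces $x_n\to0$ a.s. Letting $x_1$ run through a basis completes the proof. $\square$

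**Remark 1.** The exceptional sets in Theorems 1 and 2 cannot be removed. For Theorem 1 this is shown by Theorem 3. For Theorem 2, take a scalar system with $p=0$, $q=r=1$, iid noise and $u_n\equiv0$, and start from the correct value of $B_1$. Then $\Phi^0(n,1)\not\to0$, although $\theta_n\to\theta$ by Theorem 1 (i).

**Remark 2.** Two questions remain open. (i) The example in Theorem 3 has discrete noise and $C_1=0$. For the standard start with a feedback input, we do not know whether the conjecture of [1] holds when $\det C_r\neq0$, or when the noise has conditional densities. (ii) We expect that Theorem 4 (ii) holds for every admissible initial state when $w_n$ and $v_n$ have densities.
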